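# The Gradient Flow of the Fisher Information: Limits to Wasserstein Stability and to the Minimum Principle

Claude

*Autonomous unpublished manuscript*

We ask whether smooth positive solutions of the Derrida-Lebowitz-Speer-Spohn (DLSS) equation on the torus satisfy, uniformly in time and up to a constant factor, a Lipschitz estimate in the Wasserstein distance and a minimum principle. On the circle, for data of Fisher information at most $M$, both hold if $M<\pi^2$ and both fail if $M>\pi^2$. In dimension $d\ge2$, both fail for every $M>0$. Without a bound on the Fisher information, the loss throughout a short interval $[T,2T]$ can be as large as $\exp(c/\sqrt T)$. On the circle we prove a matching lower bound on the density outside a small set of times. It holds for the JKO scheme with any initial measure, uniformly in the time step.

*Keywords:* DLSS equation, Fisher information, Wasserstein distance, minimum principle, JKO scheme.

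*2020 Mathematics Subject Classification:* 49Q22, 35K30, 35B35.

## 1. Introduction

The DLSS equation [8]

$$\partial_t\rho+\operatorname{div}\Big(\rho\nabla\frac{\Delta\sqrt\rho}{\sqrt\rho}\Big)=0 \tag{1}$$

is the gradient flow of the Fisher information $F$ for the Wasserstein distance $W_2$ [10]. The associated JKO scheme [12] reads

$$\rho_k\in\operatorname*{argmin}_\rho\Big\{\frac1{2\tau}W_2^2(\rho,\rho_{k-1})+F(\rho)\Big\},\qquad F(\rho)=\int|\nabla\sqrt\rho|^2. \tag{2}$$

Carlier, Benamou and Matthes [5] proved that on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ each step has a unique minimizer, which is strictly positive and classical. They also gave a heuristic estimate, in the linearized Wasserstein norm, of the error made in one step of their numerical method. To carry such information over many steps, one would like to know that

$$\min\rho_t\ge\frac1L\min\rho_0,\qquad W_2(\rho_t,\tilde\rho_t)\le L\,W_2(\rho_0,\tilde\rho_0) \tag{3}$$

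for solutions of (1), at least for $t\le1$ and with $L$ depending on the initial energy.

Equation (1) has no comparison principle, and $F$ is not convex along Wasserstein geodesics, see [6, 17]. These facts speak against (3) with $L=1$, but they leave room for a larger constant. Several results point towards stability. The flow contracts the Hellinger distance [9, 14], and Matthes, Savaré and Schlichting [19] have built a contraction semigroup on this property for convex domains of any dimension. On the circle, $-\int\log\rho$ is a Lyapunov functional [14]. Kamalinejad [15] obtained well-posedness for positive data in one dimension from a relaxed form of displacement convexity. In the other direction, it is observed in [18] that (1) is formally anti-diffusive where $\rho$ is not log-concave. We are not aware of an earlier proof that either estimate in (3) fails for every $L$.

We prove three results. All solutions in them are smooth and strictly positive.

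* For every small $T$, there are solutions for which both estimates in (3) require $L\ge e^{c/\sqrt T}$ at every time in $[T,2T]$. Uniform Hölder estimates in $W_2$ with exponent close to one fail as well (Theorem 3.1).
* On the sublevel $\{F\le M\}$, both estimates hold for all times if $d=1$ and $M<\pi^2$. Both fail, at arbitrarily small times, if $d=1$ and $M>\pi^2$, or if $d\ge2$ and $M>0$ (Theorem 4.1). The threshold $\pi^2$ is the energy of $2\cos^2(\pi x)$, the normalized first test case of [5].
* For $d=1$, any initial measure and $2\tau\le T\le1$, the iterates of (2) satisfy $\rho_k\ge e^{-\Lambda/\sqrt T}$ from time $T$ on, except during a total time $CT\Lambda^{-6}$ (Theorem 5.2). Consequently, on the circle, the rate $T^{-1/2}$ in Theorem 3.1 is optimal for the minimum. It is also optimal for $W_2$ when the initial distance includes the Hellinger distance.

We do not decide the case $M=\pi^2$, nor whether the flow is Lipschitz at a fixed positive time. The question from [3] of whether a positive solution can reach zero is also not answered here.

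The examples consist of two narrow bumps separated by exponentially deep valleys. We arrange that the valleys become exponentially deeper. A small imbalance between the masses of the bumps persists, while the cost of transporting it through the valleys grows.

The difficulty is that the deepening is governed by a backward parabolic equation, and that every error must be smaller than the density in the valleys. We solve a polynomial truncation of the equation for $\log\rho$ on a complex disc. If the bumps have width $\sqrt h$, a degree above roughly $1/(2h)$ gives the required accuracy, and the truncated system is dissipative for degrees below roughly $1/(\sqrt2\,h)$. The construction uses the gap between these two numbers. Truncating at an order proportional to $1/h$ is a classical device of exponential asymptotics, and the slow modulation in Section 4 is likewise standard.

Section 2 collects the tools. The examples are built in Section 3 and localized to small energy in Section 4. Section 5 treats the scheme (2) and the lower bound.

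## 2. Setting and preliminaries

**Solutions.** A *solution* is a smooth, strictly positive solution of (1) on a compact time interval starting at $0$. It has unit mass unless we indicate otherwise. Since (1) is invariant under $\rho\mapsto a\rho(\lambda x,\lambda^4t)$, we may work on tori of any size and normalize at the end. We write

$$u=\sqrt\rho,\qquad f=\log u,\qquad w=\Delta u/u,\qquad d_H(\rho,\tilde\rho)=\|u-\tilde u\|_{L^2}.$$

Then (1) is equivalent to

$$2f_t+\Delta^2f+4\nabla f\cdot\nabla\Delta f+2|\nabla^2f|^2+4\nabla^2f(\nabla f,\nabla f)=0, \tag{4}$$

and, for $d=1$, to each of

$$\mathcal E[u]:=2u_t+u_{xxxx}-\frac{u_{xx}^2}{u}=0,\qquad 2\rho_t+\Big(\rho_{xx}-\frac{\rho_x^2}\rho\Big)_{xx}=0. \tag{5}$$

These are semilinear parabolic equations. By the standard theory [11], smooth positive data have unique local solutions, which depend smoothly on parameters. They can be continued as long as $f$ is bounded in $C^3$, or $u$ is bounded in $C^2$ and away from zero.

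**Lemma 2.1.** *Given $K,T$ and $d$, there is a constant $C$, independent of the size of the torus, with the following property. Let $\bar f$ be smooth, with $|\nabla^j\bar f|\le K$ for $j=1,2,3$, and let it satisfy (4) on $[0,T]$ up to an error bounded by $\varepsilon\le1/C$. Then the solution $f$ with the same datum exists on $[0,T]$, and $\|f-\bar f\|_{C^3}\le C\varepsilon$ at each time.*

*If $\eta$ solves the linearization of (4) at $f$, and $\bar\eta$ solves it up to an error bounded by $\varepsilon'$, then $\|\eta-\bar\eta\|_{C^3}\le C(\varepsilon'+\|\eta_0-\bar\eta_0\|_{C^3})$.*

*Proof.* The operator $\nabla^je^{-t\Delta^2/2}$ has norm at most $Ct^{-j/4}$ on $L^\infty(\mathbb R^d)$. As long as $y=\|f-\bar f\|_{C^3}\le1$, Duhamel's formula therefore gives
$$y(t)\le C\int_0^t(t-t')^{-3/4}(y(t')+\varepsilon)\,dt'.$$
The singular Gronwall lemma [11, Section 7.1] proves the first claim. The second follows in the same way. □

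**Two identities in one dimension.** If $u$ and $u+z$ are positive, then

$$\mathcal E[u+z]=\mathcal E[u]+2z_t+z_{xxxx}-2wz_{xx}+w^2z-\frac{(z_{xx}-wz)^2}{u+z}. \tag{6}$$

For smooth positive periodic $u$ and $\tilde u$, integration by parts gives

$$\frac d{dt}\|u-\tilde u\|_{L^2}^2+\int u\tilde u\,(w-\tilde w)^2=\int(u-\tilde u)(\mathcal E[u]-\mathcal E[\tilde u]). \tag{7}$$

For two solutions, this is the Hellinger contraction of [14].

**Wasserstein metric.** Let $\rho$ and $\tilde\rho=\rho-\operatorname{div}J$ be positive probability densities. The dynamic formula of [2], applied to the segment joining them, yields

$$W_2^2(\rho,\tilde\rho)\le\int\frac{|J|^2}{\min(\rho,\tilde\rho)}. \tag{8}$$

Taylor's formula, integrated against an optimal plan, yields for smooth $\zeta$

$$\int\zeta(\tilde\rho-\rho)\le\|\nabla\zeta\|_{L^2(\rho)}W_2(\rho,\tilde\rho)+\tfrac12\|\nabla^2\zeta\|_\infty W_2^2(\rho,\tilde\rho). \tag{9}$$

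**Amplification.** Given a solution $\rho$ and a smooth vector field $v$, let $\rho^\delta$ be the solution with datum $\rho_0-\delta\operatorname{div}(\rho_0v)$. The function $\eta=\partial_\delta\log\rho^\delta|_{\delta=0}$ solves the linearization of (4). Put

$$\mathcal A_t(\rho,v,\zeta)=\frac{\int\zeta\,\eta(\cdot,t)\,\rho_t}{\|v\|_{L^2(\rho_0)}\|\nabla\zeta\|_{L^2(\rho_t)}}. \tag{10}$$

This quotient is unchanged by the scalings of (1). If $\mathcal A_t>L>0$, then $W_2(\rho^\delta_t,\rho_t)>L\,W_2(\rho^\delta_0,\rho_0)$ for all small $\delta>0$. Otherwise (8) would give $W_2(\rho^\delta_t,\rho_t)\le L\delta(\|v\|_{L^2(\rho_0)}+o(1))$ along a sequence $\delta\to0$, and (9) would imply $\mathcal A_t\le L$.

**JKO step.** By [5, Theorem 3.1], for every probability measure $\rho_{k-1}$ the minimizer $\rho_k$ in (2) is unique, positive and of class $C^2$. Moreover, $\tau w_k$ is a Kantorovich potential from $\rho_k$ to $\rho_{k-1}$. For $d=1$ this potential is $1$-Lipschitz, and the optimal map $x\mapsto x-\tau w_k'(x)$ is nondecreasing on $\mathbb R$ [7]. Since $\int w_ku_k=0$, the function $w_k$ vanishes somewhere.

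## 3. Valleys that deepen

The aim of this section is the following result.

**Theorem 3.1.** *There are $c,T_0>0$ and $\theta\in(0,1)$ such that, for all $d\ge1$ and $T\in(0,T_0]$, two distinct solutions $\rho,\tilde\rho$ on $\mathbb T^d\times[0,2T]$, depending in space only on $x_1$, satisfy for every $t\in[T,2T]$*

$$\min\rho_t\le e^{-c/\sqrt T}\min\rho_0, \tag{11}$$

$$W_2(\rho_t,\tilde\rho_t)\ge e^{c/\sqrt T}\big(W_2(\rho_0,\tilde\rho_0)+d_H(\rho_0,\tilde\rho_0)\big), \tag{12}$$

$$W_2(\rho_t,\tilde\rho_t)\ge W_2(\rho_0,\tilde\rho_0)^\theta. \tag{13}$$

*For $d=1$, there are also smooth $v,\zeta$ with $\mathcal A_T(\rho,v,\zeta)\ge e^{c/\sqrt T}$.*

Distances between densities depending only on $x_1$ equal their one-dimensional counterparts, so we take $d=1$. Throughout this section $h>0$ is small, and constants do not depend on $h$.

### 3.1. Approximation of one bump

For $U=e^{g(x,s)/h}$ and $t=2h^2s$, we have

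$$\mathcal E[U]=h^{-3}U\,\big(g_s+\mathcal N(g)\big),\qquad \mathcal N(g)=4g'^2g''+h(4g'g'''+2g''^2)+h^2g''''. \tag{14}$$

Let $D=\lfloor3/(5h)\rfloor\ge200$, and let $\Pi$ delete from a polynomial all monomials of degree larger than $D$. On the space of even real polynomials of degree at most $D$, consider the ordinary differential equation

$$g_s+\Pi\mathcal N(g)=0,\qquad g(x,0)=g_0(x):=-\frac{x^2}4+\frac{x^{200}}{200^2}. \tag{15}$$

**Lemma 3.2.** *There are $s_0,C>0$ such that the solution of (15) exists on $[0,s_0]$ and satisfies, for $0\le x\le1$,*

$$|g^{(j)}|\le C\ \ (j\le5),\qquad|\partial_sg^{(j)}|\le C\ \ (j\le2),\qquad0.49\,x\le-g'\le0.51\,x, \tag{16}$$

$$|g_s+\mathcal N(g)|\le Cx^{3/(5h)}. \tag{17}$$

*Proof.* For real polynomials $p=\sum p_jx^j$ and $q=\sum q_jx^j$, let $\langle p,q\rangle=\sum p_jq_j$. This is the normalized $L^2$ product on the complex unit circle. Write $\|\cdot\|$ for its norm and $|\cdot|_\infty$ for the supremum on the closed unit disc. Then

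$$\|pq\|\le|p|_\infty\|q\|,\qquad|p|_\infty\le\sum|p_j|\le\|p\|+2\|p'\|,\qquad|\langle p',q\rangle|\le\|p\|(\|q'\|+\|q\|).$$

Also $h\|p'\|\le\|p\|$ when $\deg p\le D$.

*Step 1. Coercivity.* We claim that, for $\deg q\le D$,

$$\langle x^2q''-2hxq'''+h^2q'''',q\rangle\ge\tfrac7{50}\|q'\|^2-2\|q'\|\|q\|. \tag{18}$$

Let $y=xq'$, so that $\|y\|=\|q'\|$. On polynomials of degree at most $D$, define $S$ by $(Sy)_j=h(j+1)y_{j+2}$. Then $\|S\|\le3/5$. Comparing coefficients, the left side of (18) equals

$$\|y\|^2-2\langle Sy,y\rangle+\langle S^2y,y\rangle+\langle2S^2y-y,q\rangle.$$

The last term is at least $-2\|y\|\|q\|$. The first three add up to

$$\tfrac12\big(\|y\|^2-\|Sy\|^2-\|S^*y\|^2\big)+\tfrac12\|y-Sy-S^*y\|^2\ge\big(\tfrac12-\tfrac9{25}\big)\|y\|^2.$$

This proves (18).

*Step 2. Energy estimate.* Put $q=g^{(6)}$ and $R^2=\|g\|^2+\|q\|^2$. Then $|g^{(j)}|_\infty\le CR$ for $j\le5$, and $\|\mathcal N(g)^{(j)}\|\le C(R)$ for $j\le3$. We work on a time interval on which

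$$|2g'+x|_\infty\le\tfrac1{50}. \tag{19}$$

At $s=0$ the left side equals $1/100$.

The monomials deleted by $\Pi$ are orthogonal to $q$ after six differentiations. Hence $\frac12\frac d{ds}\|q\|^2=-\langle\mathcal N(g)^{(6)},q\rangle$. By Leibniz' rule,

$$\mathcal N(g)^{(6)}=\big(x^2q''-2hxq'''+h^2q''''\big)+a_1q''+a_2hq'''+r,$$

where $a_1=4g'^2-x^2$ and $a_2=4g'+2x$. The remainder $r$ is a linear combination of products $g^{(i)}g^{(j)}g^{(l)}$ with $i\le7$ and $j,l\le4$, and of products $hg^{(i)}g^{(j)}$ with $i\le8$ and $j\le5$. Thus $\|r\|\le C(R)(1+\|q'\|)$.

By (19), $|a_1|_\infty+|a_2|_\infty\le9/100$. Write $ap'=(ap)'-a'p$, first with $(a,p)=(a_1,q')$ and then with $(a,p)=(a_2,hq'')$. This gives

$$|\langle a_1q''+a_2hq''',q\rangle|\le\tfrac9{100}\|q'\|^2+C(R)\|q'\|.$$

Together with (18), we obtain

$$\tfrac12\tfrac d{ds}R^2\le-\tfrac1{20}\|q'\|^2+C(R)(1+\|q'\|)\le C(R).$$

Moreover, (15) gives $|\partial_sg^{(j)}|_\infty\le C(R)$ for $j\le2$. So there is an interval $[0,s_0]$, independent of $h$, on which $R$ stays bounded and (19) persists.

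*Step 3. Conclusion.* The polynomial $2g'+x$ vanishes at $0$, so (19) and the Schwarz lemma give the last bound in (16). The polynomial $g_s+\mathcal N(g)=(1-\Pi)\mathcal N(g)$ is divisible by $x^{D+1}$, and the sum of the absolute values of its coefficients is bounded. This gives (17). □

Since $g_0''(1)>0$, we can fix $X\in(\frac12,1)$ with $g_0''(X)>0$. Introduce the positive constants

$$A=-g_0(X),\qquad\kappa=-g_0'(X),\qquad\Gamma=2\kappa^2g_0''(X),$$

and set $a(s)=g(X,s)$ and $m(t)=U(X,t)=e^{a(s)/h}$. Lemma 3.2 gives $a'(s)=-2\Gamma+O(s+h)$. After decreasing $s_0$, we therefore have

$$-3\Gamma\le a'(s)\le-\Gamma. \tag{20}$$

By (16), the function $g+\frac35\log x$ increases on $(0,1]$, while $g$ decreases. If $b>0$ and $X+2b<1$, then (14) and (17) imply

$$|\mathcal E[U]|\le Ch^{-3}(X+2b)^{3/(5h)}\,m(t)\qquad\text{for }0\le x\le X+2b. \tag{21}$$

Thus, even at the top of the bump, the error is exponentially small compared with the value of $U$ at $X$.

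### 3.2. Approximation in the valley

We now join $U$ to its mirror image at $X$.

**Lemma 3.3.** *After decreasing $s_0$, there is $\mu\in(0,A/2]$ with the following property. For small $h$, there is a smooth, even, $2X$-periodic function $\bar u$, defined for $0\le t\le2h^2s_0$, such that on $[0,X]$*

$$\tfrac12U\le\bar u\le3U,\qquad|\partial_x^j\bar u|\le Ch^{-j}U\ \ (j\le3),\qquad|\mathcal E[\bar u]|\le e^{-\mu/h}m(t). \tag{22}$$

*Proof.* Let $b>0$ be small. On $|x-X|\le2b$ put $U_1=U$, $U_2(x,t)=U(2X-x,t)$ and $w_i=(U_i)_{xx}/U_i$. Direct calculation gives

$$\mathcal E[U_1+U_2]=\mathcal E[U_1]+\mathcal E[U_2]+\frac{U_1U_2}{U_1+U_2}(w_1-w_2)^2.$$

We remove the last term by adding a function $m(t)V(\xi,\sigma)$, where $x-X=h\xi$ and $t=2h^4\sigma$. Define

$$P=\frac{U_1+U_2}m,\qquad\omega=h^2\frac{U_1w_1+U_2w_2}{U_1+U_2},\qquad Q=\frac{h^4}m\frac{U_1U_2}{U_1+U_2}(w_1-w_2)^2.$$

These functions are even in $\xi$. By (16), we have $\max(U_1,U_2)\ge m$ and $\min(U_1,U_2)\le me^{-\kappa|\xi|/2}$. The function $h^2w_1=g'^2+hg''$ is uniformly Lipschitz in $(x,s)$. Therefore

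$$P\ge1,\qquad|\omega-\kappa^2|\le C(b+s_0+h),\qquad|Q|\le Ch^2\xi^2e^{-\kappa|\xi|/2}.$$

Let $0\le\chi(x)\le1$ be a smooth cutoff, even about $X$, equal to $1$ for $|x-X|\le b$ and supported in $|x-X|<2b$. For $\xi\in\mathbb R$ and $0\le\sigma\le s_0/h^2$, with primes denoting $\xi$-derivatives, we solve

$$V_\sigma+(\partial_\xi^2-\kappa^2)^2V=\chi\Big[2(\omega-\kappa^2)V''-\Big(\omega^2-\kappa^4+h\frac{da}{ds}\Big)V+\frac{(V''-\omega V)^2}{P+V}-Q\Big] \tag{23}$$

with $V(\cdot,0)=0$.

Let $K_\sigma$ be the kernel with Fourier transform $e^{-\sigma(k^2+\kappa^2)^2}$. For real $k$,

$$\operatorname{Re}\big((k\pm i\kappa/2)^2+\kappa^2\big)^2\ge k^4+\kappa^4/2.$$

The Cauchy-Schwarz inequality and Plancherel's theorem give, for $j\le3$,

$$\|e^{\kappa|\xi|/4}\partial_\xi^jK_\sigma\|_{L^1}\le C\|e^{\kappa|\xi|/2}\partial_\xi^jK_\sigma\|_{L^2}\le C(\sigma^{-1/8}+\sigma^{-7/8})e^{-\kappa^4\sigma/2}.$$

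The right side is integrable over $(0,\infty)$.

Consider the Duhamel map of (23) on the ball of radius $h$ for the norm $\sup_{\xi,\sigma}e^{\kappa|\xi|/4}\sum_{j\le3}|\partial_\xi^jV|$. Its Lipschitz constant is $O(b+s_0+h)$, and the image of $0$ has norm $O(h^2)$. Fix $b$ and $s_0$ so small that the map is a contraction of this ball for small $h$. Its fixed point $V$ is even by uniqueness and smooth by parabolic regularity.

On $[0,X]$ set $\bar u=U_1+\chi(U_2+mV)$. Reflection at $0$ and $X$ extends it to a smooth periodic function. Since $U_2\le m\le U_1$ for $X-2b\le x\le X$, the first two bounds in (22) follow.

It remains to estimate the error. Where $\chi=1$, (6) and (23) give $\mathcal E[\bar u]=\mathcal E[U_1]+\mathcal E[U_2]$. Outside the support of $\chi$, the error is $\mathcal E[U_1]$. Both cases are covered by (21).

For $b\le X-x\le2b$, apply (6) with $u=U_1$ and $z=\chi(U_2+mV)$, and use (23) to express $V_\sigma+V''''$ through lower derivatives. Since $U_1+z\ge m/2$, we get

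$$|\mathcal E[\bar u]-\mathcal E[U_1]|\le Ch^{-4}e^{-\kappa b/(4h)}m.$$

This proves (22) for sufficiently small $\mu$. □

### 3.3. Proof of Theorem 3.1

Keeping $\mu$ fixed, decrease $s_0$ so that $3\Gamma s_0\le\mu/2$. Set

$$T=h^2s_0,\qquad c_1=\Gamma s_0/2\le A/24,\qquad m_0=m(0)=e^{-A/h}.$$

By (20), $m$ decreases and

$$m(2T)\ge e^{-\mu/(2h)}m_0,\qquad m(T)\le e^{-c_1/h}m_0. \tag{24}$$

We work on the circle $\mathbb R/4X\mathbb Z$, on which $\bar u$ has two bumps, at $0$ and $2X$. From now on, $U$ denotes the even $2X$-periodic extension of $U|_{[0,X]}$.

**Step 1. Exact solutions.** Let $\varepsilon_h=e^{-\mu/h}m_0$, and let $u_0$ be smooth with $\|u_0-\bar u(\cdot,0)\|_{H^3}\le\varepsilon_h$. We claim that the solution of $\mathcal E[u]=0$ with datum $u_0$ exists on $[0,2T]$ and satisfies

$$\tfrac14U\le u\le4U,\qquad|\partial_x^ju|\le Ch^{-j}U\quad(j\le2). \tag{25}$$

Put $z=u-\bar u$. By (7) and (22), $\|z\|_{L^2}\le C\varepsilon_h$ as long as $u$ exists. In the variables $\xi=x/h$ and $\sigma=t/(2h^4)$, identity (6) becomes

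$$z_\sigma+z''''+z=z+2\omega z''-\omega^2z+\frac{(z''-\omega z)^2}{\bar u+z}-h^4\mathcal E[\bar u],$$

where now $\omega=\bar u''/\bar u$ is bounded. In the rest of this step, norms refer to the variable $\xi$.

As long as $\|z\|_{C^2}\le m(2T)/4$, the right side has $L^2$ norm at most $C\|z\|_{H^2}+Ch^{-1/2}\varepsilon_h$. The operator $e^{-\sigma(\partial_\xi^4+1)}$ maps $L^2$ to $H^3$ with norm at most $C(1+\sigma^{-3/4})e^{-\sigma}$. Hence

$$\sup_\sigma\|z\|_{H^3}\le Ch^{-1/2}\varepsilon_h+C\sup_\sigma\|z\|_{H^2}.$$

We interpolate $H^2$ between $L^2$ and $H^3$ and use $\|z\|_{L^2}\le Ch^{-1/2}\varepsilon_h$. The result is

$$\|z\|_{C^2}\le C\|z\|_{H^3}\le Ch^{-1/2}\varepsilon_h.$$

The constants are uniform on circles of length at least one. By (24), the last bound is $o(m(2T))$, so a continuity argument proves the claim.

**Step 2. An imbalance of mass persists.** Let $\psi(x)=\cos(\pi x/(2X))$. For $0\le\delta\le m_0^2$, let $u^\delta$ be the solution with datum $\bar u(\cdot,0)\sqrt{1+\delta\psi}$. Step 1 applies, because $C\delta h^{-3}\le\varepsilon_h$.

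Since $\psi(x+2X)=-\psi(x)$, the mass $Z=\int(u^\delta)^2$ does not depend on $\delta$. It satisfies $C^{-1}\sqrt h\le Z\le C$. Put $\rho^\delta=(u^\delta)^2/Z$ and $\rho=\rho^0$. By (24) and (25),

$$\min\rho_t\le Ce^{-2c_1/h}\min\rho_0\qquad(T\le t\le2T). \tag{26}$$

Let $I$ be the union of the two intervals of radius $c_1/2$ centered at $\pm X$. Fix a smooth function $\zeta$, independent of $h$, which equals $1$ on the component of $I^c$ containing $0$ and $-1$ on the other component. By (16),

$$U\le m(t)e^{c_1/(3h)}\qquad\text{on }I. \tag{27}$$

As $h\to0$, $\rho_0$ concentrates at $0$ and $2X$, where $\zeta\psi=1$. Thus $\int\zeta(\rho_0^\delta-\rho_0)\ge3\delta/4$ for small $h$.

With $z=u^\delta-u^0$ and $\Sigma=u^\delta+u^0$, equation (5) gives

$$Z\frac d{dt}\int\zeta(\rho^\delta-\rho)=-\int z\Big(2(\zeta_{xx}\Sigma_x)_x+\tfrac12\zeta_{xxxx}\Sigma\Big).$$

By (7), $\|z\|_{L^2}\le\delta\sqrt Z$. The other factor is supported in $I$, and it is exponentially small by (25) and (27). Therefore

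$$\int\zeta(\rho^\delta_t-\rho_t)\ge\delta/2\qquad(0\le t\le2T). \tag{28}$$

**Step 3. Transport costs.** Write $\rho_0\psi=-(\rho_0v)_x$ with $|\rho_0v|\le1$, and set $p=m_0e^{-c_1/(2h)}$. By (24), (25) and (27), for small $h$,

$$\|v\|_{L^2(\rho_0)}\le C/m_0,\qquad\|\zeta_x\|_{L^2(\rho_t)}\le p\quad(T\le t\le2T).$$

Dividing (28) by $\delta$ and letting $\delta\to0$, we find $\mathcal A_T(\rho,v,\zeta)\ge C^{-1}e^{c_1/(2h)}$.

Now take $\delta=p^2$ and $\tilde\rho=\rho^\delta$. Then $d_H(\rho_0,\tilde\rho_0)\le\delta$, and (8) gives

$$W_2(\rho_0,\tilde\rho_0)+d_H(\rho_0,\tilde\rho_0)\le C\delta/m_0=Ce^{-(A+c_1)/h}.$$

For $T\le t\le2T$, let $W=W_2(\rho_t,\tilde\rho_t)$. By (9) and (28), $p^2/2\le pW+CW^2$. Hence

$$W\ge C^{-1}p=C^{-1}e^{-(A+c_1/2)/h}.$$

Finally, rescale the circle to unit length. Then $1/h$ is a fixed multiple of $T^{-1/2}$, and every small $T$ occurs. Estimates (11) and (12) follow from (26) and the last two displays. So does (13), for any fixed $\theta$ with $(A+c_1/2)/(A+c_1)<\theta<1$. □

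## 4. The energy threshold

The solutions just constructed have large Fisher information. We now place them inside a region of very small density, where they cost almost no energy.

**Theorem 4.1.** *(a) Let $d=1$ and $0<M<\pi^2$. There is $L=L(M)$ such that both estimates in (3) hold at all times for all solutions with $F(\rho_0),F(\tilde\rho_0)\le M$.*

*(b) Let $d=1$ and $M>\pi^2$, or let $d\ge2$ and $M>0$. For all $L,t_0>0$, there are two solutions with $F(\rho_0),F(\tilde\rho_0)<M$ that violate both estimates in (3) at some time $t\le t_0$.*

Part (a) is a routine energy estimate, close in spirit to [3, 15]. We include it to identify the threshold.

*Proof of (a).* The set of $u\ge0$ with $\int u^2=1$ and $\int u_x^2\le M$ is compact in $C(\mathbb T)$. By Wirtinger's inequality, none of its elements has a zero. Since $F$ decreases along solutions, there is $K=K(M)$ with $1/K\le\rho_t,\tilde\rho_t\le K$. This proves the first estimate, because $\min\rho_0\le1$.

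Put $\beta=\rho_x/\rho$, $\tilde\beta=\tilde\rho_x/\tilde\rho$ and $B=\|\beta\|_{L^2}+\|\tilde\beta\|_{L^2}$. Then $B\le C(M)$. Equation (4) gives $\frac d{dt}\int f=\int f_{xx}^2$, so Poincaré's inequality yields $\int B^2\,dt\le C(M)$ on any time interval.

Let $\Psi$ be the primitive of $\rho-\tilde\rho$ with zero mean. By (5),

$$2\Psi_t+\Psi_{xxxx}=\big((\beta+\tilde\beta)\Psi_{xx}-\beta\tilde\beta\Psi_x\big)_x.$$

Using $\|\Psi_x\|_\infty^2\le2\|\Psi\|_{L^2}^{1/2}\|\Psi_{xx}\|_{L^2}^{3/2}$ and Young's inequality, we obtain

$$\frac d{dt}\|\Psi\|_{L^2}^2\le-\tfrac12\|\Psi_{xx}\|_{L^2}^2+\tfrac32B^2\|\Psi_x\|_\infty^2\le CB^8\|\Psi\|_{L^2}^2.$$

Hence $\|\Psi(t)\|_{L^2}\le C(M)\|\Psi(0)\|_{L^2}$. By (8), $W_2\le\sqrt K\|\Psi\|_{L^2}$. Conversely, two densities bounded by $K$ satisfy $\|\rho-\tilde\rho\|_{\dot H^{-1}}\le\sqrt K\,W_2(\rho,\tilde\rho)$ [16, 20], and the left side is $\|\Psi\|_{L^2}$. This proves the second estimate. □

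*Proof of (b).* There is a smooth $u_*\ge0$ that vanishes on a small ball $\mathcal B$ centered at $0$ and satisfies $\int u_*^2=1$ and $\int|\nabla u_*|^2<M$. For $d=1$, approximate $\sqrt2\sin(\pi x)$ in $H_0^1(0,1)$. For $d\ge2$, use that a point has zero $H^1$ capacity.

By Theorem 3.1, fix $T$, a solution $\rho^1=e^{2f^1}$ on $\mathbb T\times[0,T]$, and functions $v^1,\zeta^1$ such that

$$\min\rho^1_T<L^{-1}\min\rho^1_0,\qquad\mathcal A_T(\rho^1,v^1,\zeta^1)>L.$$

Let $\eta^1$ be the linearized solution appearing in (10). Constants may now depend on all these objects.

**Step 1. A path to the constant solution.** For $\vartheta\in[0,1]$, let $f^\vartheta$ solve (4) on $\mathbb T$ with datum $\vartheta f^1(\cdot,0)$. These functions exist on a common interval $[0,k_0^4T]$ with $0<k_0<1$. They depend smoothly on $\vartheta$, and $f^0=0$.

Choose smooth radial functions $\vartheta(x)\in[0,1]$, $k(x)\in[k_0,1]$ and $\chi\not\equiv0$ on $\mathcal B$ such that:

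* $\vartheta$ has compact support in $\mathcal B\setminus\{0\}$;
* $\vartheta=1$ near the support of $k-k_0$;
* $k=1$ near the support of $\chi$.

Put $\Theta(x)=\int_0^{|x|}k(r)\,dr$, so that $|\nabla\Theta|=k$ away from $0$. The function

$$\Phi(y,t,x)=f^{\vartheta(x)}\big(y,k(x)^4t\big),$$

extended by zero for $x\notin\mathcal B$, is smooth on $\mathbb T\times[0,T]\times\mathbb T^d$.

**Step 2. Slow modulation.** On the torus of side $1/\varepsilon$, with variable $\xi$, write $x=\varepsilon\xi$ and $y=\Theta(x)/\varepsilon$. Define

$$\bar f(\xi,t)=\Phi(y,t,x)+\log\big(u_*(x)+\varepsilon^{3/2}\big).$$

Since $u_*$ is smooth and nonnegative, $|\nabla u_*|^2\le Cu_*$. The $\xi$-derivatives of the logarithm of orders one to four are therefore $O(\varepsilon^{1/4})$. Thus

$$\nabla_\xi^j\bar f=\partial_y^j\Phi\,(\nabla\Theta)^{\otimes j}+O(\varepsilon^{1/4})\qquad(1\le j\le4). \tag{29}$$

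Each spatial term in (4) contains exactly four derivatives. Substituting (29) gives $k^4$ times the one-dimensional equation for $f^\vartheta$, up to an error $O(\varepsilon^{1/4})$. By Lemma 2.1, the solution $f$ with the same datum exists on $[0,T]$, and $\|f-\bar f\|_{C^3}=O(\varepsilon^{1/4})$. Let $\rho=e^{2f}$, not yet normalized.

In the variable $x$, the square root of the datum is $u_*+\varepsilon^{3/2}e^{\Phi}$, which tends to $u_*$ in $C^1(\mathbb T^d)$. After rescaling and normalization, the datum therefore has Fisher information below $M$ for small $\varepsilon$. The final time becomes $\varepsilon^4T\le t_0$.

Since $\min f^1(\cdot,0)\le0$, we have $\Phi(\cdot,0,\cdot)\ge\min f^1(\cdot,0)$. On the support of $\chi$, the phase $y$ runs through a full period when $\varepsilon$ is small. Hence

$$\min\rho_0\ge\varepsilon^3\min\rho_0^1,\qquad\min\rho_T\le(1+o(1))\,\varepsilon^3\min\rho_T^1,$$

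and the first estimate in (3) is violated.

**Step 3. The amplification survives.** Set

$$v=\chi(x)v^1(y)\nabla\Theta(x),\qquad\zeta=\chi(x)\zeta^1(y),\qquad\bar\eta=\chi(x)\eta^1(y,t).$$

By (29) and the bound on $f-\bar f$, the function $\bar\eta$ solves the linearization of (4) at $f$ up to $O(\varepsilon^{1/4})$. The exact linearized solution $\eta$ associated with $v$ has datum

$$-\operatorname{div}_\xi v-2\nabla_\xi f(\cdot,0)\cdot v=\bar\eta(\cdot,0)+O(\varepsilon)\quad\text{in }C^3.$$

Lemma 2.1 gives $\eta=\bar\eta+O(\varepsilon^{1/4})$.

The three integrals in (10) are supported in $\operatorname{supp}\chi$. There we have $\rho=\varepsilon^3(\rho^1(y,t)+o(1))$ and $|\nabla\Theta|=1$. For continuous periodic $G$, polar coordinates show that

$$\int\chi^2G(\Theta/\varepsilon)\,dx\longrightarrow\int\chi^2\,dx\int_{\mathbb T}G.$$

The common factors cancel in (10), so $\mathcal A_T(\rho,v,\zeta)\to\mathcal A_T(\rho^1,v^1,\zeta^1)>L$.

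Fix a small $\varepsilon$, rescale and normalize. For small $\delta>0$, the pair $\rho,\rho^\delta$ violates the second estimate in (3), and $F(\rho_0^\delta)<M$. □

## 5. The JKO scheme on the circle

In this section $d=1$. We write $\rho^\tau_t=\rho_k$ for $(k-1)\tau<t\le k\tau$, where $\rho_k$ are the iterates of (2).

### 5.1. Transfer of the examples

The following lemma combines the usual compactness argument [1, 10] with the Hellinger uniqueness argument of [9, 14].

**Lemma 5.1.** *Let $\rho$ be a solution on $\mathbb T\times[0,T]$, and start (2) from $\rho_0$. Then $\rho^\tau\to\rho$ uniformly on $\mathbb T\times[0,T]$ as $\tau\to0$.*

*Proof.* Minimality gives $F(\rho_k)\le F(\rho_0)$ and

$$\sum_kW_2^2(\rho_k,\rho_{k-1})=\tau^2\sum_k\int\rho_k|w_k'|^2\le2\tau F(\rho_0). \tag{30}$$

Thus $W_2(\rho^\tau_s,\rho^\tau_t)\le C(|t-s|+\tau)^{1/2}$. Since sublevels of $F$ are compact in $C(\mathbb T)$, every sequence $\tau\to0$ has a subsequence along which $\rho^\tau$ converges uniformly to a continuous function $\rho^*=(u^*)^2$.

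Suppose $\rho^*>0$ on $\mathbb T\times[0,t_1]$. By (30), and because each $w_k$ has a zero, $w^\tau$ is bounded in $L^2(0,t_1;H^1)$. Any weak limit $w^*$ satisfies $u^*_{xx}=w^*u^*$. For smooth $\zeta$,

$$\int\zeta(\rho_k-\rho_{k-1})=\tau\int\zeta'w_k'\rho_k+O\big(W_2^2(\rho_k,\rho_{k-1})\big).$$

It follows that $\partial_t\rho^*+(\rho^*w_x^*)_x=0$. In particular, $\rho^*\in L^2(0,t_1;H^1)\cap H^1(0,t_1;H^{-1})$, and the chain rule gives

$$\frac d{dt}\int uu^*=\frac12\int(w^*-w)_x(u^*u_x-uu_x^*)=\frac12\int uu^*(w-w^*)^2\ge0.$$

Both $u$ and $u^*$ have unit $L^2$ norm, and they agree initially. Hence they agree on $[0,t_1]$. Since $\rho$ is positive on $[0,T]$, continuity extends the equality to the whole interval. □

Consequently, on the circle, the violations in Theorem 4.1(b) also occur for the scheme (2), for all sufficiently small $\tau$. The same holds for (11) and (12), with $c/2$ in place of $c$.

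### 5.2. A lower bound uniform in the time step

The positivity proved in [5] does persist as $\tau\to0$ in the following form.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for every probability measure $\rho_0$ on $\mathbb T$, all $0<2\tau\le T\le1$ and all $\Lambda\ge8$,*

$$\tau\,\#\big\{k:\ k\tau\ge T,\ \min\rho_k\le e^{-\Lambda/\sqrt T}\big\}\le CT\Lambda^{-6}.$$

The proof uses the power entropies of [3, 13]. They are transferred to the scheme by displacement convexity, as in [17]. Their exponent is then tied to a truncation level, in the manner of [4].

*Proof.* Put $E_k=-\int f_k$ for $k\ge1$. By Jensen's inequality $E_k\ge0$. Also $\max f_k\ge0$ and $\int(f_k)_+\le1$.

**Step 1. Dissipation.** Let $k\ge2$. The optimal map from $\rho_k$ to $\rho_{k-1}$ is a monotone map between positive $C^2$ densities, hence a $C^3$ diffeomorphism. Its derivative is $1-\tau w_k''$. For $0<\gamma\le1/4$, a change of variables and concavity give

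$$\int\rho_{k-1}^\gamma=\int\rho_k^\gamma(1-\tau w_k'')^{1-\gamma}\le\int\rho_k^\gamma-(1-\gamma)\tau\int(\rho_k^\gamma)''w_k.$$

Since $w=f''+f'^2$, integration by parts shows that

$$\int(\rho^\gamma)''w=2\gamma\int\rho^\gamma\Big(f''^2+\tfrac43\gamma(1-\gamma)f'^4\Big).$$

Thus $\int\rho_k^\gamma-\int\rho_{k-1}^\gamma\ge\gamma^2\tau\int\rho_k^\gamma(f_k')^4$. Dividing by $\gamma$ and letting $\gamma\to0$ shows that $E_k$ is nonincreasing. Summing instead, and using $1-2\gamma E_j\le\int\rho_j^\gamma\le1$, we get

$$\gamma\tau\sum_{k>j}\int\rho_k^\gamma(f_k')^4\le2E_j\qquad(j\ge1). \tag{31}$$

**Step 2. The cost of a deep minimum.** Let $\lambda\ge4$ and $\gamma=1/\lambda$. Suppose $k>j$ and $\min f_k\le-\lambda$. The set $G=\{-\lambda\le f_k\le-\lambda/2\}$ satisfies

$$|G|\le\frac{2(1+E_j)}\lambda,\qquad\int_G|f_k'|\ge\frac\lambda2,\qquad\rho_k^\gamma\ge e^{-2}\text{ on }G.$$

Hölder's inequality gives $\int\rho_k^\gamma(f_k')^4\ge C^{-1}\lambda^7(1+E_j)^{-3}$. With (31), this yields

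$$\tau\,\#\{k>j:\ \min f_k\le-\lambda\}\le C(1+E_j)^4\lambda^{-6}. \tag{32}$$

**Step 3. Removing the dependence on the datum.** The function $\tau w_1$ is $1$-Lipschitz and has a zero, so $|w_1|\le1/\tau$. At an extremum of $f_1'$ we have $(f_1')^2=w_1$. Therefore $E_1\le\|f_1'\|_\infty\le\tau^{-1/2}$.

Let $\lambda\ge4$. If some index satisfies $\lambda\le E_k<2\lambda$, let $j$ be the first one. Then $\tau\le\lambda^{-2}$. Since $E_k\ge\lambda$ implies $\min f_k\le-\lambda$, estimate (32) gives

$$\tau\,\#\{k:\ \lambda\le E_k<2\lambda\}\le\tau+C\lambda^{-2}\le C\lambda^{-2}.$$

Summing over the levels $\lambda,2\lambda,4\lambda,\dots$ and using monotonicity, we find $E_k\le4+C(k\tau)^{-1/2}$.

Finally, choose $j$ with $T/2\le j\tau<T$, and apply (32) with $\lambda=\Lambda/(2\sqrt T)$. □

**Corollary 5.3.** *There is an absolute constant $C$ with the following property. For $0<T\le1$ and any two solutions on $\mathbb T\times[0,2T]$, there is $t\in[T,2T]$ such that*

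$$\min\rho_t\ge e^{-C/\sqrt T},\qquad W_2(\rho_t,\tilde\rho_t)\le e^{C/\sqrt T}d_H(\rho_0,\tilde\rho_0).$$

*In particular, for $d=1$, the exponent $c/\sqrt T$ in (11) and (12) cannot be replaced by one of larger order as $T\to0$.*

*Proof.* By Theorem 5.2, Lemma 5.1 and Fatou's lemma, the set of $t\in[T,2T]$ with $\min\rho_t<e^{-\Lambda/\sqrt T}$ has measure at most $CT\Lambda^{-6}$. The same holds for $\tilde\rho$. For a large absolute $\Lambda$, some $t$ lies outside both sets.

At that time, apply (8) with a primitive $J$ of $\rho_t-\tilde\rho_t$ that vanishes at one point. By (7),

$$|J|\le\|\rho_t-\tilde\rho_t\|_{L^1}\le2d_H(\rho_t,\tilde\rho_t)\le2d_H(\rho_0,\tilde\rho_0).$$

This gives the second inequality. The last assertion follows because $\min\rho_0\le1$. □
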